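\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\SBM}{\mathsf{SBM}}
\newcommand{\BM}{\mathsf{BM}}
\newcommand{\POI}{\mathsf{Poi}}
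\newcommand{\BIN}{\mathsf{Bin}}
\newcommand{\pin}{\pi^{\mathrm{in}}}
\newcommand{\pout}{\pi^{\mathrm{out}}}

\title{Hardness of Dense Subhypergraph Detection\\ from the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We reduce community recovery in the stochastic block model with constant average degree to the detection of a dense subhypergraph in the log-density regime. Consider a $G^r(N^\gamma,N^{-\alpha})$ hypergraph planted in $G^r(N,N^{-\beta})$, with parameters anywhere in the region that Dhawan, Mao, and Wein proved to be low-degree hard. Suppose that a polynomial-time test detects it, and keeps doing so when further hyperedges are added to the planted instance. If $\gamma\ge 1/2$, we use the test to recover $n^{1/2-\Omega(1)}$ communities in polynomial time at an arbitrarily small multiple of the Kesten--Stigum threshold. If $\gamma<1/2$, we use it to cross the threshold that Chin, Mossel, Sohn, and Wein proposed for $n^{1-\gamma}$ communities.

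The conjectured thresholds for the block model therefore imply the Dense versus Random conjectures for graphs and hypergraphs. The Kesten--Stigum conjecture for fewer than $\sqrt n$ communities already implies that densest $k$-subgraph is hard to approximate within $N^{1/4-\zeta}$ for every $\zeta>0$, matching the best known algorithm. The reduction turns long paths between two vertices of the sparse graph into the vertices of an Erd\H{o}s--R\'enyi hypergraph.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $G^r(N,q)$ be the $r$-uniform Erd\H{o}s--R\'enyi hypergraph. In the planted dense subhypergraph problem, one has to tell it apart from a hypergraph in which the edge density has been raised to $p$ on a hidden set of about $\rho N$ vertices. In the \emph{log-density regime}, $p=N^{-\alpha}$, $q=N^{-\beta}$, and $\rho=N^{\gamma-1}$, where $0<\alpha<\beta<r-1$ and $0<\gamma<1$. Dhawan, Mao, and Wein \cite{DMW} showed that polynomials of degree $N^{o(1)}$ cannot separate the two distributions when
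\begin{equation}\label{eq:hard}
\gamma<\tfrac12 \text{ and } \alpha>\beta\gamma,
\qquad\text{or}\qquad
\gamma\ge\tfrac12 \text{ and } \alpha>\tfrac{\beta}{2}+r\left(\gamma-\tfrac12\right),
\end{equation}
and that simple counting tests succeed when the inequality on $\alpha$ is reversed. Apart from its boundary, \eqref{eq:hard} is also the region covered by the \emph{Dense versus Random} conjectures \cite{CDK,CDM}. These conjectures are the main reason to believe that the $N^{1/4}$ approximation ratio for densest $k$-subgraph \cite{BCCFV} is optimal. As \cite{DMW} points out, this regime lacks evidence from reductions even for graphs, because the known reductions from planted clique produce $p$ and $q$ of the same order.

We give a reduction from a problem of a different kind. The \emph{sparse stochastic block model} has $n$ vertices, $K$ communities, constant average degree $d$, and constant signal strength $\lambda$. Its communities are predicted to be hard to recover below the Kesten--Stigum (KS) threshold $d\lambda^2=1$. The prediction is due to \cite{DKMZ} for fixed $K$, and \cite{CMSW} extends it to $K\le n^{1/2-\Omega(1)}$. We show that it has the following consequences:
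\begin{itemize}
\item For every $r\ge 2$ and $\gamma\ge 1/2$, the threshold in \eqref{eq:hard} is the true threshold for \emph{robust} polynomial-time tests, that is, tests that tolerate extra edges in the planted instance.
\item The Dense versus Random conjectures hold for these parameters.
\item The known approximation exponents for densest $k$-subgraph and minimum union, both equal to $1/4$, are optimal.
\end{itemize}
For $\gamma<1/2$, the first two statements follow in the same way from the threshold proposed in \cite{CMSW} for $K=n^{1-\gamma}$ communities.

Here is the idea. Suppose that $K=\sqrt n$ and $d\lambda^2=1$. A ball of radius $L$ has about $m=d^L$ vertices, and about $(d\lambda)^L=\sqrt m$ of them share the community of its center. The whole graph obeys the same rule, since a community has $\sqrt n$ vertices. The rule persists when balls are joined to one another. If we choose the radius so that about $N$ paths join two vertices $x,y$ of one community, then about $\sqrt N$ of these paths stay inside the community. We take the $N$ paths as the vertices of a new hypergraph, and we create a hyperedge when $r$ of them are connected by an unusually short tree. If this has probability $N^{-\beta}$ for typical paths, then it has probability about $N^{-\beta/2}$ for paths inside the community. This is the log-density threshold at $\gamma=1/2$. Most of the work is to arrange that the new hypergraph is Erd\H{o}s--R\'enyi, in total variation, when $x$ and $y$ lie in different communities.

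\subsection{Relation to prior work}

\paragraph{Evidence for the log-density threshold.}
Earlier evidence concerns restricted classes of algorithms: the Sherali--Adams hierarchy \cite{CM}, the sum-of-squares hierarchy \cite{JPRX}, and low-degree polynomials \cite{DMW}. Low-degree bounds do not imply polynomial-time hardness in general \cite{Mao}, so it is useful to have reductions as well. The reductions from planted clique in \cite{HWX,BBH,BJ} treat comparable densities $p$ and $q$. Applebaum \cite{App} proved that densest subhypergraph is hard to approximate within some small power of $N$, assuming the security of local pseudorandom generators. That result neither reaches the threshold nor covers graphs. For graphs, the Exponential Time Hypothesis \cite{Man} and a strong planted clique hypothesis \cite{MRS} give ratios of the form $N^{o(1)}$. To our knowledge, the exponent $1/4$ had only been obtained by assuming a version of Dense versus Random itself.

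\paragraph{Block models with many communities.}
The closest work on our source problem is that of Chin, Mossel, Sohn, and Wein \cite{CMSW}. They prove low-degree hardness below the KS threshold for $K\le n^{1/2-\Omega(1)}$. For $K=n^\chi$ with $\chi>1/2$, they recover the communities when $d\lambda^{1/\chi}>C(\log d)^2$, and they ask whether $\lambda\approx d^{-\chi}$ is the true threshold \cite[Question~1.9]{CMSW}. Carpentier, Giraud, and Verzelen \cite{CGV} prove a matching low-degree bound at all densities, up to factors polylogarithmic in $n$. In their parametrization the threshold reads $p-q\approx q^{1-\chi}$, which is the formula $\alpha=\beta\gamma$ with $\gamma=1-\chi$. Our theorem turns this agreement of formulas into an implication.

\paragraph{Techniques.}
The use of rooted trees to find small vertex sets in which the planted set is overrepresented comes from \cite{BCCFV}. Paths of logarithmic length are a standard tool for block models \cite{Mas,CMSW}, and \cite{CMSW} also splits the graph to obtain independent trials. Our last step copies vertices and distributes edges among the copies, following \cite{HWX,BBH}. Robustness to monotone changes is in the spirit of the semirandom models of \cite{FK}.

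\subsection*{Notation}
We write $[n]=\{1,\dots,n\}$, and ``w.h.p.''\ means with probability $1-o(1)$. The block model always has $n$ vertices and the hypergraph has $N$. Total variation distance is denoted by $\TV$. We use the standard bounds $\TV(\BIN(k,\pi),\POI(k\pi))\le k\pi^2$ and $\TV(\POI(a),\POI(b))\le|a-b|$. Algorithms may be randomized, and we ignore the exponentially small errors caused by sampling with finite precision.

\section{Main results}\label{sec:main}

Fix $r\ge2$, $0<\alpha<\beta<r-1$, and $\gamma\in(0,1)$, and let $p,q,\rho$ be as above. The two hypotheses are those of \cite{DMW}:
\begin{itemize}
\item $\calQ$ is the law of $G^r(N,q)$.
\item To sample from $\calP$, put each vertex into a set $Z$ independently with probability $\rho$. Then include each $r$-set independently, with probability $p$ if it lies in $Z$ and with probability $q$ otherwise.
\end{itemize}
We write $\calP'\succeq\calP$ if there is a coupling in which the sample of $\calP'$ contains every edge of the sample of $\calP$.

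\begin{definition}\label{def:robust}
A test $\calA$ with output in $\{0,1\}$ achieves \emph{robust detection} if there is a constant $c_0>0$ such that, for all large $N$ and all $\calP'\succeq\calP$,
\[
\calP'(\calA=1)-\calQ(\calA=1)\ge c_0 .
\]
\end{definition}

An increasing test satisfies the definition as soon as the inequality holds for $\calP'=\calP$. Both tests of \cite{DMW} threshold an increasing statistic, namely the number of edges or the number of copies of a fixed hypergraph. Robust detection is therefore possible in polynomial time throughout their easy region.

In the block model $\SBM(n,K,d,\lambda)$, the vertices receive independent uniform labels $\sigma_v\in[K]$. Given the labels, each pair $uv$ is an edge independently with probability
\[
\frac dn\,M(\sigma_u,\sigma_v),\qquad\text{where}\quad M(c,c')\defeq 1-\lambda+\lambda K\one{c=c'} .
\]
This is the parametrization of \cite{CMSW}. The \emph{alignment} of an estimate $\hat\sigma\in[K]^n$ is the fraction of vertices that it labels correctly, maximized over permutations of $[K]$. We say that $(K,d,\lambda)$, which may depend on $n$, is \emph{$(\chi,\epsilon,d_0)$-critical} if
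\begin{equation}\label{eq:critical}
n^{\chi-\epsilon}\le K\le n^{\chi+\epsilon},\qquad
d^{-\chi-\epsilon}\le\lambda\le d^{-\chi+\epsilon},\qquad
d_0\le d\le n^{\epsilon}.
\end{equation}
The main case is that of constant $d$ and $\lambda$.

\begin{theorem}\label{thm:main}
Let $(r,\alpha,\beta,\gamma)$ satisfy \eqref{eq:hard}, and let $\chi\defeq\max\{1-\gamma,1/2\}$. There is $\epsilon=\epsilon(r,\alpha,\beta,\gamma)>0$ with the following property. Suppose that a polynomial-time test achieves robust detection. Then for every $\eta\in(0,1)$ there are $d_0$ and a polynomial-time algorithm that, given $(\chi,\epsilon,d_0)$-critical parameters and $G\sim\SBM(n,K,d,\lambda)$, w.h.p.\ outputs an estimate with alignment at least $1-\eta$.
\end{theorem}

For example, if $\gamma\ge1/2$, we may take $K=\lceil n^{1/2-\epsilon}\rceil$, any large constant $d$, and $\lambda=d^{-1/2-\epsilon}$. The algorithm then succeeds at $d\lambda^2=d^{-2\epsilon}$, which is as small as we like. To deduce hardness, we thus need only the following coarse form of the predictions for the block model.

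\begin{conjecture}[$\BM(\chi)$, for $1/2\le\chi<1$]\label{conj:bm}
For every small $\epsilon>0$ and every $d_0$, there are $(\chi,\epsilon,d_0)$-critical parameters at which no polynomial-time algorithm achieves alignment $0.99$ w.h.p.
\end{conjecture}

The KS conjecture for $K\le n^{1/2-\Omega(1)}$ implies $\BM(1/2)$. For $\chi>1/2$, a positive answer to the first part of \cite[Question~1.9]{CMSW} implies $\BM(\chi)$.

\begin{corollary}\label{cor:dvr}
Let $(r,\alpha,\beta,\gamma)$ satisfy \eqref{eq:hard}, and assume $\BM(\max\{1-\gamma,1/2\})$. Then no polynomial-time test achieves robust detection. Moreover, no polynomial-time algorithm rejects $G^r(N,N^{-\beta})$ with probability at least $2/3$ while accepting, with probability at least $2/3$, every hypergraph in which some set of at most $N^\gamma$ vertices spans at least $N^{\gamma r-\alpha}$ edges.
\end{corollary}

The second assertion is the Dense versus Random conjecture with an adversarial dense instance, which is how \cite[Conjectures~1.4 and~1.5]{CDM} pose it.

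In \emph{densest $k$-subhypergraph}, one seeks $k$ vertices that span as many edges as possible. In \emph{minimum union}, one seeks a prescribed number of sets, out of $m$ given sets, whose union is as small as possible.

\begin{corollary}\label{cor:approx}
Assume $\BM(1/2)$ and let $\zeta>0$. For every $r\ge2$, densest $k$-subhypergraph on $r$-uniform hypergraphs has no polynomial-time $N^{(r-1)/4-\zeta}$-approximation. Minimum union has no polynomial-time $m^{1/4-\zeta}$-approximation.
\end{corollary}

The first bound for $r=2$ matches the algorithm of \cite{BCCFV}, and the second matches that of \cite{CDM}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:reduction} from two propositions, which are established in Sections~\ref{sec:balls} and~\ref{sec:law}. The corollaries are proved in Appendix~\ref{app:cor}.

The theorem has two limitations. First, it does not cover tests that work for $\calP$ exactly but fail when edges are added. The planted vertices in our output inherit random weights from their neighborhoods in the sparse graph, so the output dominates $\calP$ without being close to it. Second, it uses block models with nearly $\sqrt n$ or more communities, and it gives no consequence of the KS conjecture for fixed $K$.

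\section{The reduction}\label{sec:reduction}

\subsection{Parameters}

Set
\[
g\defeq 1-\chi=\min\{\gamma,1/2\},\qquad R\defeq r+1,\qquad \kappa\defeq g/R,\qquad N\defeq\lfloor n^{\kappa/(4R)}\rfloor .
\]
Thus $\kappa\le 1/6$ and $N^R\le n^{\kappa/4}$. Both cases of \eqref{eq:hard} say that $\alpha>g\beta+r(\gamma-g)$. We claim that there are $s,\delta\in(0,1)$ and $\omega\in(0,r)$ such that
\begin{equation}\label{eq:exponents}
s+\delta<1,\qquad s+g\delta>\gamma,\qquad rs+\omega>\beta,\qquad rs+g\omega<\alpha .
\end{equation}
Take $s$ slightly larger than $(\gamma-g)/(1-g)$, so that $g+(1-g)s>\gamma$ and $g\beta+(1-g)rs<\alpha$. Since $\alpha<\beta$, this gives $rs<\beta$. Now take $\delta$ slightly smaller than $1-s$ and $\omega$ slightly larger than $\beta-rs$.

Let $t\defeq\lceil N^s\rceil$, and define two scales $m_0,m_1$ by
\begin{equation}\label{eq:scales}
m_0^2/n=N^{\delta},\qquad n\,(m_1/n)^R=N^{-\omega}.
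\end{equation}
Both lie in $[n^{1/2},n^{1-1/R}]$.

We write $a\lesssim b$ if $a\le n^{C\epsilon}b$ for all large $n$, where $C$ depends only on $r$, and $a\approx b$ if also $b\lesssim a$. Constants, powers of $\log n$, and bounded powers of $d$ and $\lambda$ are all $\approx1$. We take $\epsilon$ so small that each of the finitely many terms $C\epsilon$ below is smaller than the gap in the strict inequality between exponents where it is used. These gaps depend only on $(r,\alpha,\beta,\gamma)$. For $m\in\{m_0,m_1\}$, we will repeatedly use
\begin{equation}\label{eq:common}
K\approx n^{\chi},\qquad m\lesssim Km^g,\qquad \frac{Km^g}{n}\approx\Big(\frac mn\Big)^g\le n^{-\kappa},\qquad m^{-\chi}\le n^{-1/4}.
\end{equation}

Let $T\defeq\lceil 20/\kappa\rceil$ and $\theta\defeq\eta/(2T(r+5))$. A \emph{kit} consists of $r+5$ disjoint vertex classes
\[
U,\ U',\ W,\ V_0,\dots,V_r,\ X,
\]
each of size $\lfloor\theta n\rfloor$. We fix $T$ disjoint kits. The remaining vertices form one more class $V_*$, and $|V_*|\ge(1-\eta/2)n$. We call $\sigma$ \emph{balanced} if every class $V$ contains $(1\pm n^{-g/4})|V|/K$ vertices of each label. By the Chernoff bound, $\sigma$ is balanced w.h.p.

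Finally, we take $d_0$ large enough that $d_0^{-\epsilon}\le\theta/32$. With $\Delta\defeq\lfloor\theta d\lambda/16\rfloor$, it follows from \eqref{eq:critical} and $\chi\ge1/2$ that
\begin{equation}\label{eq:rates}
d^{g-2\epsilon}\le\Delta\le 2d\lambda\le d^{g+2\epsilon},\qquad d\lambda^2\le d^{2\epsilon}.
\end{equation}

\subsection{From two vertices to a hypergraph}

For a class $V$, a vertex $h\notin V$, and a scale $m$, let $B_m(h,V)$ be the set of vertices of $V$ at distance at most $L_m\defeq\lceil\log_d m\rceil$ from $h$ in the induced graph $G[V\cup\{h\}]$. Given a kit and distinct $x,y\in V_*$, the following procedure produces $J\defeq\lceil\log^2n\rceil$ hypergraphs on $[N]$.

\begin{enumerate}
\item \emph{Pool.} Let $W_{xy}$ be the set of vertices of $W$ that have a neighbor in $B_{m_0}(x,U)$ and a neighbor in $B_{m_0}(y,U')$. Let $h_1,\dots,h_P$ be its first $P\defeq\min\{|W_{xy}|,\lfloor N/t\rfloor\}$ elements, and put $h_0\defeq x$. For each $i\in[P]$, reserve a separate set of $t$ elements of $[N]$, called the \emph{clones} of $h_i$.

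\item \emph{Bags.} Let $A_{00}\defeq B_{m_1}(x,V_0)$. For $i\in[P]$ and $j\in[r]$, let
\[
A_{ij}\defeq B_{m_1}(h_i,V_j)\setminus\bigcup_{i'\in[P]\setminus\{i\}}B_{m_1}(h_{i'},V_j).
\]
Replace any of these \emph{bags} that has more than $n^{2\epsilon}m_1$ vertices by the empty set. Let $A_j$ be the union of the bags in $V_j$, which are disjoint.

\item \emph{Tokens.} A \emph{type} is a tuple $e=(i_1,\dots,i_r)\in[P]^r$, and we always put $i_0\defeq0$. A vertex of $X$ emits a token of type $e$ if, for each $j=0,\dots,r$, it has exactly one neighbor in $A_j$ and this neighbor lies in $A_{i_jj}$. Choose $J$ disjoint groups of $n'\defeq\lfloor|X|/J\rfloor$ vertices in $X$. The next two steps are run independently on the tokens of each group.

\item \emph{Placement.} For each token of type $(i_1,\dots,i_r)$, choose independent uniform clones $v_j$ of $h_{i_j}$, for $j\in[r]$. Place the token on $\{v_1,\dots,v_r\}$ if $v_1<\dots<v_r$, and drop it otherwise. An $r$-set $f$ of clones can receive tokens of only one type, which we call $e(f)$.

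\item \emph{Noise.} Let $\mu\defeq-\log(1-q)$ and
\[
b_e\defeq\Big(\frac dn\Big)^R\prod_{j=0}^r|A_{i_jj}| .
\]
Independently add $\POI(\mu-n'b_{e(f)}/t^r)$ tokens to each $r$-set $f$ of clones, and $\POI(\mu)$ tokens to every other $r$-set. Output the $r$-sets that hold a token, after a uniformly random permutation of $[N]$.
\end{enumerate}

The last step is well defined, because \eqref{eq:scales} gives $n'b_e/t^r\lesssim N^{-\omega-rs}$, which is less than $q\le\mu$ by \eqref{eq:exponents}. The procedure runs in polynomial time.

Let $\calF$ record the labels of the vertices in $\{x,y\}\cup U\cup U'\cup W$ and the edges among them. Let $\calG$ record the same information with $V_0,\dots,V_r$ included. Given $\calG$, the vertices of $X$ behave independently and identically. The $J$ outputs are then i.i.d., and we denote their conditional law by $\calL$.

\begin{proposition}\label{prop:different}
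Given any labels $\sigma_x\ne\sigma_y$, with probability at least $1-n^{-\kappa/5}$ we have $\TV(\calL,\calQ)\le n^{-\kappa/5}$.
\end{proposition}

\begin{proposition}\label{prop:same}
Let $\zeta>0$, and let $d_0$ be large enough. There is an event $\calE_{xy}$, determined by $\sigma$ and the edges inside the community of $x$, with the following properties for large $n$.
\begin{enumerate}
\item[(a)] For every balanced $\sigma$ with $\sigma_x=\sigma_y$, we have $\P(\calE_{xy}\mid\sigma)\ge1-\zeta$.
\item[(b)] Given $\sigma_x=\sigma_y$, outside an event of probability $o(1)$, the event $\calE_{xy}$ implies that $\TV(\calL,\calP')=o(1)$ for some $\calP'\succeq\calP$.
\end{enumerate}
\end{proposition}

\subsection{From a test to the communities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\calA$ and $c_0$ be as in Definition~\ref{def:robust}. For each ordered pair of distinct $x,y\in V_*$ and each kit, run $\calA$ on the $J$ outputs and on $J$ fresh samples of $\calQ$. The kit \emph{approves} the pair if the first acceptance frequency exceeds the second by at least $c_0/2$. We \emph{link} $(x,y)$ if all $T$ kits approve it. Given $\calG$, Hoeffding's inequality shows that both frequencies are within $c_0/8$ of their means, except with probability $\exp(-\Omega(\log^2n))$.

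If $\sigma_x\ne\sigma_y$, Proposition~\ref{prop:different} shows that a kit approves with probability at most $2n^{-\kappa/5}$. The kits are independent given $\sigma_x$ and $\sigma_y$, so the pair is linked with probability $O(n^{-4})$. Hence w.h.p.\ every link lies inside a community.

Next, apply Proposition~\ref{prop:same} with $\zeta=\eta/(20T)$. Let $k\defeq|V_*|/K$. For $c\in[K]$, let $k^2\phi_c$ be the number of ordered pairs in $V_*$ with label $c$ for which $\calE_{xy}$ holds in every kit. Given a balanced $\sigma$, the variables $\phi_c$ are independent, lie in $[0,2]$, and have mean at least $1-\eta/20-o(1)$. As $K\to\infty$, their average is w.h.p.\ at least $1-\eta/20-o(1)$. By part (b), the expected number of these pairs that fail to be linked is $o(n^2/K)=o(Kk^2)$. So w.h.p.\ there are at least $(1-\eta/10)Kk^2$ links.

Consider the connected components of the graph of links, and let $u_ck$ be the size of the largest component in community $c$. That community contains at most $(1+o(1))u_ck^2$ links. Hence the average of the $u_c$ is at least $1-\eta/10-o(1)$. Each community contains at most one component of size at least $2k/3$. We give these components distinct labels, and label all other vertices arbitrarily. Since $u\one{u\ge2/3}\ge3u-2-o(1)$ for $0\le u\le1+o(1)$, the alignment is at least
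\[
\big(1-3\eta/10-o(1)\big)\,|V_*|/n\ge1-\eta. \qedhere
\]
\end{proof}

\section{Balls in the block model}\label{sec:balls}

For a vertex set $A$ and a label $c$, define
\[
w_A(c)\defeq\sum_{v\in A}M(\sigma_v,c).
\]
A new vertex with label $c$ has $(d/n)w_A(c)$ neighbors in $A$ on average. Note that $w_A(c)$ increases with $A$, and that its average over $c\in[K]$ is $|A|$.

Let $B_m^\circ(h,V)\subseteq B_m(h,V)$ consist of the vertices reached from $h$ by a path of length at most $L_m$ in $G[V\cup\{h\}]$ whose vertices all have label $\sigma_h$. We say that $h$ is \emph{rich} in $V$ if $|B^\circ_m(h,V)|\ge\Delta^{L_m}$. Here $m=m_0$ for the classes $U,U'$ and $m=m_1$ for the classes $V_j$. By \eqref{eq:rates}, $\Delta^{L_m}\approx m^g$.

\begin{lemma}\label{lem:moments}
Let $m\in\{m_0,m_1\}$, let $V$ be a class of a kit, and let $h,h'\notin V$ be distinct. Write $B=B_m(h,V)$. Conditionally on $\sigma_h$ and $\sigma_{h'}$, we have
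\begin{enumerate}
\item[(a)] $\E|B|\le2dm$, and $\E\,w_B(c)\lesssim m+Km^g\one{c=\sigma_h}$ for every $c$;
\item[(b)] $\E\,w_B(c)^2\lesssim m^2+Km$ for every $c\ne\sigma_h$;
\item[(c)] $\E\,|B^\circ_m(h,V)\cap B_m(h',V)|\lesssim m^gn^{-\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=L_m$, so that $d^L\le dm$. We bound each quantity by counting trees. The matrix $M/K$ is the Markov kernel that keeps a label with probability $\lambda$ and otherwise resamples it uniformly. Its $\ell$-th power is $M_\ell/K$, where
\[
M_\ell(c,c')=1-\lambda^\ell+\lambda^\ell K\one{c=c'}.
\]
Consider a fixed tree with root $h$ and $\ell$ other vertices, all in $V$. It is present in $G$ with probability $(d/n)^\ell$. Given that it is present, its labels evolve from the root according to this kernel.

(a) Every vertex of $B$ ends a path from $h$ of some length $1\le\ell\le L$. Hence $\E|B|\le\sum_{\ell\le L}d^\ell\le2dm$, and by \eqref{eq:rates},
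\[
\E\,w_B(c)\le\sum_{\ell=1}^Ld^\ell M_{\ell+1}(\sigma_h,c)\le\sum_{\ell=1}^L\Big(d^\ell+K(d\lambda)^\ell\one{c=\sigma_h}\Big)\lesssim m+Km^g\one{c=\sigma_h}.
\]

(b) Let $B(c)$ be the number of vertices of $B$ with label $c$. For $v,v'\in B$, possibly equal, their paths to $h$ in a breadth-first search tree form a stem of length $\ell_0$ and two branches of lengths $\ell_1\le\ell_2$, where $\ell_0+\ell_2\le L$. In such a tree, the two ends have the same label with probability at most $\lambda^{\ell_1+\ell_2}+1/K$. Therefore
\[
\E\sum_cB(c)^2\le2\sum_{\ell_0,\ell_1,\ell_2}d^{\ell_0+\ell_1+\ell_2}\Big(\lambda^{\ell_1+\ell_2}+\frac1K\Big)
\le2\sum_{\ell_0,\ell_1,\ell_2}\Big(d^L(d\lambda^2)^{\ell_1}+\frac{d^{2L}}K\Big)\lesssim m+\frac{m^2}K,
\]
where the last step uses \eqref{eq:rates}. Since $w_B(c)/K=(1-\lambda)|B|/K+\lambda B(c)$, convexity gives $\sum_cw_B(c)^2\le K^2\sum_cB(c)^2$. By symmetry, $\E\,w_B(c)^2$ is the same for all $K-1$ labels $c\ne\sigma_h$, and the claim follows.

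(c) Let $v$ lie in the intersection. Take a path of length $\ell\le L$ from $h$ to $v$ with all labels equal to $\sigma_h$. Take also a shortest path from $h'$ to $v$ in $G[V\cup\{h'\}]$, and stop it when it first meets the first path, after $\ell'\le L$ steps. The union is a tree, and there are $\ell$ choices for the meeting point. Each vertex of the first path, with its incoming edge, contributes a factor of at most $dM(\sigma_h,\sigma_h)/K\le2d\lambda$ to the expected count. The second path has $\ell'$ edges and $\ell'-1$ new vertices. So the expectation is at most
\[
\sum_{\ell,\ell'=1}^L\ell\,(2d\lambda)^\ell\,\frac{d^{\ell'}M_{\ell'}(\sigma_{h'},\sigma_h)}n\lesssim m^g\,\frac{m+Km^g}n\lesssim m^gn^{-\kappa},
\]
by \eqref{eq:common}.
\end{proof}

\begin{lemma}\label{lem:rich}
In the same setting, given any balanced $\sigma$, the probability that $h$ is not rich in $V$ is at most $\psi\defeq\sum_{\ell\ge1}\exp(-\Delta^\ell/4)$.
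\end{lemma}

\begin{proof}
Start with $S_0=\{h\}$. For $\ell<L_m$, we try to choose a set $S_{\ell+1}\subseteq V$ of exactly $\Delta^{\ell+1}$ unused vertices that have label $\sigma_h$ and a neighbor in $S_\ell$. The number of vertices used in total is $\lesssim m^g\le n^{g-\kappa}$, while $n/K\approx n^g$. So at least $\theta n/(4K)$ unused vertices of label $\sigma_h$ always remain, and their edges to $S_\ell$ have not been examined.

An edge inside a community has probability at least $d\lambda K/n$, and $\Delta^\ell d\lambda K/n=o(1)$ by \eqref{eq:common}. Hence each unused vertex of label $\sigma_h$ has a neighbor in $S_\ell$ with probability at least $\Delta^\ell d\lambda K/(2n)$, independently of the others. The number of candidates is binomial with mean at least $\Delta^\ell\theta d\lambda/8\ge2\Delta^{\ell+1}$. By the Chernoff bound, the step fails with probability at most $\exp(-\Delta^{\ell+1}/4)$.
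\end{proof}

Since $\Delta\ge d_0^{g-2\epsilon}$, we can make $\psi$ as small as we like by increasing $d_0$.

\section{The law of the output}\label{sec:law}

\subsection{Token probabilities}

Let $H\defeq\{\sigma_{h_0},\dots,\sigma_{h_P}\}$. This set is determined by $\calF$, and $|H|\le N$. Given $\calG$, let $\pi_e$ be the probability that a fixed vertex of $X$ emits a token of type $e$. Write $\pi_e=\pin_e+\pout_e$, according to whether the label of that vertex is in $H$ or not. The next lemma says that labels outside $H$ contribute almost exactly the quantity $b_e$, which the algorithm can compute.

\begin{lemma}\label{lem:tokens}
Conditionally on $\calF$, the following hold for every type $e$.
\begin{enumerate}
\item[(a)] $\E|\pout_e-b_e|\lesssim Nn^{-1-\kappa}$.
\item[(b)] $\E\,\pin_e\lesssim Nn^{-1}$. If none of $h_1,\dots,h_P$ has label $\sigma_x$, then $\E\,\pin_e\lesssim Nn^{-1-\kappa}$.
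\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=m_1$, and let
\[
a_j(c)\defeq w_{A_{i_jj}}(c)\quad(0\le j\le r),\qquad \xi(c)\defeq\frac dn\sum_{j=0}^rw_{A_j}(c).
\]
Let $\pi_e(c)$ be the probability, given $\calG$, that a vertex of $X$ with label $c$ emits a token of type $e$. Its edges are independent, so
\begin{equation}\label{eq:sandwich}
(1-\xi(c))\Big(\frac dn\Big)^R\prod_{j=0}^ra_j(c)\le\pi_e(c)\le\Big(\frac dn\Big)^R\prod_{j=0}^ra_j(c).
\end{equation}

We use three facts about the law given $\calF$. First, the bags and labels in different classes $V_j$ are independent. Second, each bag lies in a ball, so it satisfies the bounds of Lemma~\ref{lem:moments}(a) and (b). Third, each vector $(a_j(c))_{c\notin H}$ is exchangeable. Indeed, the bags are defined from the graph alone, and permuting the labels outside $H$ within $V_j$ changes none of the relevant edge probabilities.

(b) For $c\in H$, each factor satisfies $(d/n)\E\,a_j(c)\lesssim(m/n)^g$. Since $(m/n)^R\le1/n$, independence gives
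\[
\E\,\pin_e\lesssim\frac NK\Big(\frac mn\Big)^{gR}\lesssim\frac Nn .
\]
Under the extra hypothesis, $h_{i_0}$ and $h_{i_1}$ have different labels. So for every $c$, at least one factor is $\lesssim m/n$. This improves the bound by $(m/n)^\chi\le n^{-\chi/R}\le n^{-\kappa}$.

(a) Since $(dm/n)^R\lesssim1/n$, by \eqref{eq:sandwich} it suffices to prove
\begin{align}
\E\Big[\xi(c)\prod_ja_j(c)\Big]&\lesssim m^RNn^{-\kappa}\qquad\text{for all }c\notin H,\label{eq:collision}\\
\E\,\Big|\frac1K\sum_{c\notin H}\prod_ja_j(c)-\prod_j|A_{i_jj}|\Big|&\lesssim m^RNn^{-\kappa}.\label{eq:mixing}
\end{align}
The set $A_j$ is a union of at most $N$ bags. For $c\notin H$, the Cauchy--Schwarz inequality gives $\E[a_j(c)w_{A_j}(c)]\lesssim N(m^2+Km)$, and each of the other $r$ factors has mean $\lesssim m$. So the left side of \eqref{eq:collision} is $\lesssim m^RN(m+K)/n$, which proves \eqref{eq:collision}.

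For \eqref{eq:mixing}, let $K'\defeq K-|H|$, and let $\langle\cdot\rangle$ denote the average over the $K'$ labels outside $H$. Telescoping gives
\[
D\defeq\Big\langle\prod_ja_j\Big\rangle-\prod_j\langle a_j\rangle=\sum_{j=0}^r\big\langle u_j\,(a_j-\langle a_j\rangle)\big\rangle,
\qquad\text{where}\quad u_j(c)\defeq\prod_{l<j}a_l(c)\prod_{l>j}\langle a_l\rangle .
\]
If $u,v$ are fixed vectors with $\langle v\rangle=0$ and $\tau$ is a uniform permutation of the $K'$ labels, expanding the square gives
\[
\E\,\langle u\cdot(v\circ\tau)\rangle^2=\frac{(\langle u^2\rangle-\langle u\rangle^2)\,\langle v^2\rangle}{K'-1}.
\]
The vector $a_j$ is exchangeable and independent of $u_j$, so this applies to each term of $D$. Using $\langle a_l\rangle^2\le\langle a_l^2\rangle$ and independence across classes, we obtain
\[
\E D^2\lesssim\frac{(m^2+Km)^R}K\lesssim m^{2R}\Big(\frac1K+\frac{K^r}{m^R}\Big)\lesssim m^{2R}n^{-g}.
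\]
The last step uses $\chi\ge g$ and, from \eqref{eq:scales}, $K^r/m^R\approx N^\omega n^{-gr}\le n^{-g}$. Thus $\E|D|\lesssim m^Rn^{-\kappa}$.

It remains to compare $\langle a_j\rangle$ with $|A_{i_jj}|$. Let $z_j\defeq K^{-1}\sum_{c\in H}a_j(c)$. Then
\[
\langle a_j\rangle=\frac K{K'}\big(|A_{i_jj}|-z_j\big),\qquad 0\le z_j\le|A_{i_jj}|\le n^{2\epsilon}m,
\]
and $\E z_j\lesssim Nm/K+m^g\lesssim mNn^{-\kappa}$ by \eqref{eq:common}. Also $K/K'=1+O(N/K)$. The first term in \eqref{eq:mixing} equals $(K'/K)(D+\prod_j\langle a_j\rangle)$, so the absolute value there is
\[
\lesssim|D|+m^r\sum_jz_j+m^RN/K .
\]
Taking expectations proves \eqref{eq:mixing}.
\end{proof}

Given $\calG$, define an idealized law $\calL^\circ$ as follows. Include the $r$-sets independently, an $r$-set $f$ of clones with probability
\begin{equation}\label{eq:ideal}
1-\exp\big(-\mu-n'\pin_{e(f)}/t^r\big)\ge q,
\end{equation}
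and every other $r$-set with probability $q$. Then apply a uniformly random permutation of $[N]$.

\begin{lemma}\label{lem:ideal}
Given any $\sigma_x,\sigma_y$, with probability at least $1-n^{-\kappa/4}$ we have $\TV(\calL,\calL^\circ)\le2n^{-\kappa/4}$.
\end{lemma}

\begin{proof}
Condition on $\calG$, and let $\pi\defeq\sum_e\pi_e$. Each vertex of $X$ emits at most one token. So a group emits $\BIN(n',\pi)$ tokens with i.i.d.\ types. Replacing this number by a Poisson variable costs at most $n'\pi^2$ in total variation, and makes the numbers of tokens of the different types independent $\POI(n'\pi_e)$ variables. Changing their means to $n'(b_e+\pin_e)$ costs at most $n'\sum_e|\pout_e-b_e|$.

After these changes, Poisson splitting shows that Steps 4 and 5 put independent Poisson numbers of tokens on the $r$-sets. The mean is $\mu+n'\pin_{e(f)}/t^r$ for an $r$-set $f$ of clones, and $\mu$ otherwise. The output then has law $\calL^\circ$. Hence
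\[
\TV(\calL,\calL^\circ)\le n\pi^2+n\sum_e|\pout_e-b_e| .
\]
There are at most $N^r$ types, and $b_e\lesssim1/n$. By Lemma~\ref{lem:tokens} and $N^R\le n^{\kappa/4}$, we have $\E\pi\lesssim n^{\kappa/4-1}$, and the second term has mean $\lesssim n^{-3\kappa/4}$. By Markov's inequality, with probability at least $1-n^{-\kappa/4}$ we have $\pi\le n^{-3/4}$ and the second term is at most $n^{-\kappa/4}$.
\end{proof}

We also need a bound on the pool. Given $\sigma_x$ and $\sigma_y$, the two balls in Step 1 are independent. So for every label $c$,
\begin{equation}\label{eq:pool}
\E\,|\{h\in W_{xy}:\sigma_h=c\}|\le\frac nK\Big(\frac dn\Big)^2\,\E\,w_{B_{m_0}(x,U)}(c)\;\E\,w_{B_{m_0}(y,U')}(c).
\end{equation}

\subsection{Vertices in different communities}

\begin{proof}[Proof of Proposition~\ref{prop:different}]
Apply \eqref{eq:pool} with $c=\sigma_x\ne\sigma_y$. By Lemma~\ref{lem:moments}(a) and \eqref{eq:common}, the expected number of vertices of $W_{xy}$ with label $\sigma_x$ is
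\[
\lesssim\frac{Km_0^g\cdot m_0}{Kn}=N^\delta m_0^{-\chi}\le Nn^{-1/4}.
\]
So there is no such vertex, except with probability $n^{-\kappa/4}$. When there is none, Lemma~\ref{lem:tokens}(b) gives $\E[\,n\sum_e\pin_e\mid\calF\,]\lesssim n^{-3\kappa/4}$. Hence $n\sum_e\pin_e\le n^{-\kappa/4}$, except with a further probability $n^{-\kappa/4}$.

Each type corresponds to at most $t^r$ sets $f$, so \eqref{eq:ideal} gives $\TV(\calL^\circ,\calQ)\le n\sum_e\pin_e$. Together with Lemma~\ref{lem:ideal}, this shows that $\TV(\calL,\calQ)\le3n^{-\kappa/4}$ with probability at least $1-3n^{-\kappa/4}$.
\end{proof}

\subsection{Vertices in the same community}

\begin{proof}[Proof of Proposition~\ref{prop:same}]
Let $c_*\defeq\sigma_x=\sigma_y$. Let $W^\circ\subseteq W_{xy}$ consist of the vertices of $W$ with label $c_*$ that have neighbors in both $B^\circ_{m_0}(x,U)$ and $B^\circ_{m_0}(y,U')$. Let $\calE_{xy}$ be the event that
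\begin{itemize}
\item $x$ is rich in $V_0$,
\item $|W^\circ|\ge8N^\gamma/t$, and
\item at least half of the vertices of $W^\circ$ are rich in all of $V_1,\dots,V_r$.
\end{itemize}
This event involves only $\sigma$ and the edges inside community $c_*$.

(a) Fix a balanced $\sigma$. By Lemma~\ref{lem:rich}, with probability at least $1-3\psi$, the vertex $x$ is rich in $U$ and $V_0$, and $y$ is rich in $U'$. Given the corresponding balls, $|W^\circ|$ is binomial. As in the proof of that lemma, its mean is at least
\[
\frac{\theta n}{2K}\Big(\frac{\Delta^{L_{m_0}}d\lambda K}{2n}\Big)^2\approx n^g\Big(\frac{m_0}n\Big)^{2g}=N^{g\delta}.
\]
Since $g\delta>\max\{0,\gamma-s\}$, the second condition then holds w.h.p. Richness in $V_1,\dots,V_r$ is decided by edges that play no part in the definition of $W^\circ$. So Lemma~\ref{lem:rich} and Markov's inequality show that the third condition fails with probability at most $2r\psi$. Altogether,
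\[
\P(\calE_{xy}\mid\sigma)\ge1-(2r+3)\psi-o(1)\ge1-\zeta
\]
when $d_0$ and $n$ are large.

(b) Now condition only on $\sigma_x=\sigma_y=c_*$, and write $L=L_{m_1}$. Call $h_i$, for $i\in[P]$, \emph{spoiled} if for some $j\in[r]$ either $|B_{m_1}(h_i,V_j)|>n^{2\epsilon}m_1$, or more than $\Delta^L/2$ vertices of $B^\circ_{m_1}(h_i,V_j)$ lie in the balls of the other pool vertices. We claim that each of the following holds w.h.p.
\begin{enumerate}
\item[(i)] $|W_{xy}|\le\lfloor N/t\rfloor$, so that $W^\circ\subseteq\{h_1,\dots,h_P\}$.
\item[(ii)] $|B_{m_1}(x,V_0)|\le n^{2\epsilon}m_1$.
\item[(iii)] At most a quarter of the vertices of $W^\circ$ are spoiled.
\item[(iv)] $\xi(c_*)\le1/2$, with $\xi$ as in \eqref{eq:sandwich}.
\end{enumerate}
All four follow from Markov's inequality. For (i), summing \eqref{eq:pool} over $c$ gives
\[
\E|W_{xy}|\lesssim(m_0^2+Km_0^{2g})/n\lesssim N^\delta,
\]
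and $\delta<1-s$. For (ii), Lemma~\ref{lem:moments}(a) shows that a ball is too large with probability at most $2dn^{-2\epsilon}=o(1)$. For (iii), condition on $\calF$, which determines $W^\circ$. By Lemma~\ref{lem:moments}(c) and $\Delta^L\approx m_1^g$, a given $h_i$ has too large an overlap with probability $\lesssim Nn^{-\kappa}$. So it is spoiled with probability $o(1)$. For (iv), Lemma~\ref{lem:moments}(a) and \eqref{eq:common} give $\E\,\xi(c_*)\lesssim Nn^{-\kappa}$.

Suppose that $\calE_{xy}$, (i)--(iv), and the conclusion of Lemma~\ref{lem:ideal} all hold. Call a vertex of $W^\circ$ \emph{good} if it is rich in all of $V_1,\dots,V_r$ and is not spoiled. There are at least $2N^\gamma/t$ good vertices, so their clones form a set $Z'$ of size at least $2N^\gamma$. The bag $A_{00}$, and every bag of a good vertex, contains at least $\Delta^L/2$ vertices with label $c_*$. If a type $e$ involves only good vertices, then \eqref{eq:sandwich} and \eqref{eq:scales} give
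\[
\pin_e\ge\frac{\pi_e(c_*)}K\ge\frac1{2K}\Big(\frac{d\lambda K\Delta^L}{2n}\Big)^R\approx n^{-\chi}\Big(\frac{m_1}n\Big)^{gR}=\frac{N^{-g\omega}}n .
\]
Hence $n'\pin_e/t^r\gtrsim N^{-g\omega-rs}$, and so $n'\pin_e/t^r\ge2p$ by \eqref{eq:exponents}.

By \eqref{eq:ideal}, before its final permutation the law $\calL^\circ$ has independent edges, with probability at least $p$ inside $Z'$ and at least $q$ elsewhere. The permutation sends $Z'$ to a uniformly random set of the same size. Under $\calP$, the set $Z$ is uniform given its size, and $|Z|\le2N^\gamma$ w.h.p. We can therefore couple the two laws so that w.h.p.\ $Z$ lies in the image of $Z'$ and the sample of $\calL^\circ$ contains the sample of $\calP$. When this fails, replace the former by the complete hypergraph. The resulting law $\calP'$ satisfies $\calP'\succeq\calP$ and $\TV(\calL,\calP')=o(1)$.
\end{proof}

\appendix

\section{Dense versus Random and hardness of approximation}\label{app:cor}

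We use two standard consequences of the Chernoff bound.
\begin{itemize}
\item Suppose that $\gamma r>\alpha$. Under $\calP$, w.h.p.\ $|Z|\ge N^\gamma/2$, and the first $\lfloor N^\gamma/2\rfloor$ vertices of $Z$ span $\Omega(N^{\gamma r-\alpha})$ edges. A set of this size with this many edges therefore exists w.h.p.\ under every $\calP'\succeq\calP$.
\item Suppose that $k^rq=O(k)$. Under $\calQ$, a union bound shows that w.h.p.\ every set of at most $k$ vertices spans $O(k\log N)$ edges.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:dvr}]
The first assertion follows from Theorem~\ref{thm:main} with $\eta=0.01$. For the second, we may assume that $\gamma r>\alpha$, since otherwise the algorithm has to accept every hypergraph with an edge. Choose $\alpha'<\alpha$ so that \eqref{eq:hard} still holds, and define $\calP$ using $\alpha'$. By the first fact, the algorithm accepts every $\calP'\succeq\calP$ with probability at least $2/3-o(1)$. It accepts $\calQ$ with probability at most $1/3$. So it achieves robust detection at $(r,\alpha',\beta,\gamma)$, contrary to the first assertion.
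\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
We may assume that $\zeta<1/4$. In both parts we take $\gamma=1/2$ and $\alpha=\beta/2+\zeta/2$, so that \eqref{eq:hard} holds. We show that an approximation algorithm would achieve robust detection, contrary to Corollary~\ref{cor:dvr}.

For densest $k$-subhypergraph, let $\beta=(r-1)/2$ and $k=\lfloor\sqrt N\rfloor$. Under $\calQ$, the optimum is w.h.p.\ $O(\sqrt N\log N)$. Under any $\calP'\succeq\calP$, it is w.h.p.\ $\Omega(N^{1/2+(r-1)/4-\zeta/2})$. The test runs the approximation algorithm and accepts if the returned set spans at least $\sqrt N\log^2N$ edges.

For minimum union, take $r\ge3$ with $3\zeta(r-1)/2\ge1$, and let $\beta=r-2$. The sets are the hyperedges, and we ask for $\lfloor N^{1-\zeta}\rfloor$ of them. Let $k=\lfloor N^{1-3\zeta/2}\rfloor$, so that $k^rq\le k$. The test accepts if there are more than $N^2$ hyperedges, or if the algorithm returns a solution whose union has size at most $k$. Under $\calQ$, w.h.p.\ there are at most $N^2$ hyperedges and, by the second fact, no such solution exists. Under $\calP'\succeq\calP$, w.h.p.\ some $\sqrt N$ vertices span $\Omega(N^{1-\zeta/2})$ edges. If moreover $m\le N^2$, the algorithm returns a union of size at most $m^{1/4-\zeta}\sqrt N\le N^{1-2\zeta}\le k$.
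\end{proof}

\end{document}
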